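# The price of exact minimaxity in non-adaptive quantum tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimax estimator is tuned to the hardest states. We determine how accurate it is on typical ones. We consider relative entropy risk, a fixed dimension, and $N$ non-adaptive single-copy measurements that are uniformly informationally complete. The minimax risk $R_N$ is then of order $N^{-1/2}$ (for qubits, up to a logarithm). We prove that for large $N$, on all but an arbitrarily small fraction of states, the exact minimax estimator makes a systematic error of order $\sqrt{R_N}$. This is about $N^{-1/4}$, whereas linear inversion errs by $N^{-1/2}$. We also find what this sacrifice buys. Estimators with worst-case risk at most $R_N+e^{-L_N}$ and risk $O(1/N)$ at every full-rank state exist if and only if $L_N=o(N\sqrt{R_N})$. For Pauli measurements the threshold is $N^{3/4}$. Both results rest on a description of the least favorable priors. Away from the boundary their support is $O(\sqrt{R_N})$-dense, but its total weight is only $\exp[-\Theta(N\sqrt{R_N})]$.

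---

Quantum state tomography turns measurements on $N$ copies of an unknown state $\rho$ into an estimate $\hat\rho$. No estimator is best at every $\rho$, and the usual way to choose one without a prior is to minimize the worst-case risk. Ferrie and Blume-Kohout [1] computed such *minimax* estimators for Pauli measurements on a qubit, with relative entropy as the loss. They found a worst-case risk of order $N^{-1/2}$, where a classical coin has $N^{-1}$. The cause, which they call sampling mismatch, is that a fixed measurement is usually misaligned with the eigenbasis of a nearly pure state. The same effect occurs for a noisy coin [2].

Their computations, for $N$ up to a few hundred, suggested a second problem. The minimax estimator appeared to have risk of order $N^{-1/2}$ even at very mixed states, where $1/N$ is easy to achieve. It also showed ripples, caused by attraction toward the support of a least favorable prior. They therefore asked for an estimator with risk $O(1/N)$ in the interior and worst-case risk as near to minimax as possible, and proposed hedged maximum likelihood [3] as a compromise. This leaves two questions. Does the poor interior accuracy persist for large $N$? How near to minimax can an accurate estimator be?

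Later work has characterized quantum minimax estimators as limits of Bayes estimators [4,5], obtained rates for adaptive and collective measurements [6–8], and solved the collective problem for pure states [9]. Rates cannot answer the two questions, because estimators with the same worst-case rate may behave very differently at easy states. To our knowledge, neither question has been answered even for one qubit.

We answer both, in every fixed dimension and for all uniformly informationally complete non-adaptive measurements. At a typical state, the exact minimax estimator is only as accurate as linear inversion on about $\sqrt N$ copies. In return it lowers the worst-case risk by a stretched exponential, whose exponent we determine.

The closest classical ideas are the restricted minimax problems of Hodges and Lehmann [10] and Bickel [11], which trade worst-case risk for accuracy elsewhere. Widely spaced priors with rapidly decreasing weights also occur in sparse normal estimation [12]. Those works treat a different setting, and our proofs do not use their results.

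**Prerequisites:** Let $\mathcal S$ be the set of $d\times d$ density matrices, with $d\ge2$. It has dimension $\nu=d^2-1$. We write $|\cdot|$ for the Hilbert–Schmidt norm and normalize Lebesgue measure so that $\mathcal S$ has volume 1. For $0<a<1/d$, let
$$\mathcal S_a=\{\rho\in\mathcal S:\lambda_{\min}(\rho)\ge a\}.$$
Its volume tends to 1 as $a\to0$.

Copy $i$ is measured with a POVM chosen in advance. The POVMs may be continuous and may depend on $i$ and $N$. Write the $i$th one as $E_i(z)\mu_i(dz)$ with $\operatorname{Tr}E_i(z)=1$, so that $\mu_i$ has mass $d$. The data $x=(z_1,\dots,z_N)$ have density
$$P_\rho(x)=\prod_i p^i_\rho(z_i),\qquad p^i_\rho(z)=\operatorname{Tr}\rho E_i(z),$$
with respect to $\prod_i\mu_i$. Throughout, we assume *uniform informational completeness*: for some $\kappa>0$ independent of $N$,
$$\frac1N\sum_{i=1}^N\int[\operatorname{Tr}HE_i(z)]^2\,\mu_i(dz)\ge\kappa|H|^2\tag{1}$$
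for all traceless Hermitian $H$. This covers Pauli tomography, mutually unbiased bases, and any repeated informationally complete POVM, including the Haar-uniform one.

Let $D(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma)$. The pointwise risk and the minimax risk are
$$r_{\hat\rho}(\rho)=\mathbb E_\rho D(\rho\|\hat\rho(x)),\qquad R=R_N=\inf_{\hat\rho}\sup_{\rho}r_{\hat\rho}(\rho).$$
The length scale of the problem is
$$\varepsilon=\sqrt{R}.$$
Positive constants $c,C$ may change from line to line. They depend only on $d$, $\kappa$ and fixed parameters such as $a$. All estimates are for $N$ above a threshold with the same dependence.

Appendix A adapts the two-point argument of [1] and gives
$$c\,(N\log N)^{-1/2}\le R\le C\,N^{-1/2}.\tag{2}$$
The logarithm can be dropped if $d\ge3$. It can also be dropped if all the $E_i(z)$ come from a fixed finite set, with $c$ depending on that set. In these cases $\varepsilon\asymp N^{-1/4}$ and $N\varepsilon\asymp N^{3/4}$.

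The *Bayes risk* $B(\pi)$ of a prior $\pi$ is the least possible $\pi$-average of the pointwise risk. A prior that maximizes $B$ is *least favorable*. Such priors exist. The minimax estimator $\hat\rho_*$ is unique up to null sets, and it is the posterior mean for each of them (Appendix B).

**Minimax estimators:** Our first result says that the worst-case rate spreads over the interior of the state space.

**Theorem 1.** *Assume (1). Fix $a$, and let $\pi$ be least favorable. For large $N$ there is a map $T:\mathcal S_a\to\operatorname{supp}\pi$ with the following property. For each $\eta\in[N^{-1/9},1]$, every $\rho\in\mathcal S_a$ outside a set of volume at most $C\eta$ satisfies*
$$2\eta\varepsilon\le|T(\rho)-\rho|\le3\varepsilon,\qquad 
\Pr{}_{\rho}\left[|\hat\rho_*-T(\rho)|\le\frac1\eta\sqrt{\frac{\log N}N}\right]\ge1-\frac1N .$$
*At these states, $|\hat\rho_*-\rho|\ge\eta\varepsilon$ with probability at least $1-1/N$, and*
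$$\tfrac12\eta^2R\le r_{\hat\rho_*}(\rho)\le R.$$

The error is thus almost entirely bias. Two laboratories that run minimax Pauli tomography on the same typical state will agree with each other to about $N^{-1/2}$, and both will be wrong by about $N^{-1/4}$. Since $d$ is fixed, the same holds in trace distance.

Theorem 1 confirms the numerical observation of [1] in the sense of volume. It also confirms that the bias points toward the support of the prior.

**Least favorable priors:** The mechanism is as follows. An interior support point $\theta$ of $\pi$ has risk exactly $R$, although the data locate it to within $N^{-1/2}$. The posterior must therefore be drawn to a rival point at a distance of order $\varepsilon$ or more. To overcome the likelihood, a rival at distance $\Delta$ must outweigh $\theta$ by a factor $e^{cN\Delta^2}$. The rival has a rival of its own, and the chain can end only near the boundary. About $1/\varepsilon$ steps of length $\varepsilon$ give a total factor $e^{cN\varepsilon}$. Our second result shows that this count is correct from both sides.

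**Theorem 2.** *Assume (1) and fix $a$. For large $N$, every least favorable prior $\pi$ satisfies*
$$\pi(\mathcal S_a)\le e^{-cN\varepsilon},$$
*and, for every $\rho\in\mathcal S_a$,*
$$\pi\{\theta:|\theta-\rho|\le C\varepsilon\}\ge e^{-CN\varepsilon}.$$
*In particular, its support contains at least $c\,\varepsilon^{-\nu}$ points.*

For Pauli measurements on a qubit, every least favorable prior thus has at least $cN^{3/4}$ support points. This complements upper bounds on the support needed in Bregman problems [13]. The interior points control the estimator at typical states, yet they contribute almost nothing to the Bayes risk. This is consistent with the finding of [1] that visibly different priors can have indistinguishable risks.

The upper bound is a discrete analogue of Agmon's decay estimate [14]. It is suggested by the link that Bickel and Levit found between least favorable priors and Schrödinger ground states [15]. The lower bound comes from an identity that exchanges one observation for a fresh one. That identity remains useful up to the boundary, where the likelihood can be singular.

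**Improving on exact minimaxity:** Our third result determines how much worst-case risk must be given up to recover accuracy in the interior.

**Theorem 3.** *Assume (1).*

*(i) Fix $a$. Let $\hat\rho_0$ be any estimator with risk at most $R$ on $\mathcal S_{a/4}$. For large $N$ there is an estimator $\hat\rho$ with*
$$r_{\hat\rho}\le R+e^{-cN\varepsilon}\ \text{ on }\mathcal S,\qquad r_{\hat\rho}\le r_{\hat\rho_0}+e^{-cN\varepsilon}\ \text{ on }\mathcal S_a .$$

*(ii) For every $\gamma>0$ there are $c,V>0$ such that, for large $N$, every estimator with worst-case risk at most $R+e^{-\gamma N\varepsilon}$ has risk at least $cR$ on a set of full-rank states of volume at least $V$. Any $V<1$ is allowed if $\gamma$ is large enough.*

*(iii) Let $L_N\ge0$. There is a sequence of estimators with worst-case risk at most $R_N+e^{-L_N}$ for large $N$, and with risk $O(1/N)$ at each full-rank state, if and only if*
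$$L_N=o\big(N\sqrt{R_N}\big).$$

By (i), the interior performance of any estimator with uniformly $O(1/N)$ risk on $\mathcal S_{a/4}$ can be combined with a worst-case risk that is minimax to every order in $1/N$. By (iii), this freedom ends at a definite scale. For Pauli measurements, an excess of $e^{-N^{3/4}/\log N}$ permits risk $O(1/N)$ at every full-rank state. An excess of $e^{-\gamma N^{3/4}}$ does not, however small $\gamma>0$ is. In particular, certifying that an estimator is minimax to inverse-polynomial tolerance does not determine its convergence rate at typical states.

Several questions remain. The estimator in (i) is the posterior mean for a modified least favorable prior, and we give no efficient algorithm for it. We identify $\varepsilon$ as the size of the bias, but do not prove that the ripples have period $\varepsilon$. Adaptive measurements, collective measurements and other losses are not covered.

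## Appendix A: The minimax risk of non-adaptive tomography

We use two standard facts about relative entropy [16]:
$$|\rho-\sigma|^2\le D(\rho\|\sigma)\le|\rho-\sigma|^2/\lambda_{\min}(\sigma),\tag{A1}$$
$$\sigma\ge w\tau\ \Longrightarrow\ D(\rho\|\sigma)\le D(\rho\|\tau)+\log(1/w).\tag{A2}$$
The first follows from Pinsker's inequality and $D(\rho\|\sigma)\le\operatorname{Tr}\rho^2\sigma^{-1}-1$. The second is operator monotonicity of the logarithm.

We also use $\lambda_{\min}(\rho)\le p^i_\rho\le1$ and $|p^i_\rho-p^i_\sigma|\le|\rho-\sigma|$, and the fact that $\lambda_{\min}$ is 1-Lipschitz.

**Linear inversion.** The self-adjoint map
$$F(H)=\frac1N\sum_i\int\operatorname{Tr}(HE_i)\,E_i\,d\mu_i$$
fixes the identity and is at least $\kappa$ on traceless matrices. Hence $\hat\rho_{\rm LI}=N^{-1}\sum_iF^{-1}(E_i(z_i))$ is unbiased, and is an average of bounded independent terms. Hoeffding's inequality [17], applied to each coordinate, gives
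$$\Pr{}_\rho[\,|\hat\rho_{\rm LI}-\rho|\ge s\,]\le Ce^{-cNs^2}.\tag{A3}$$

This yields a testing bound in the manner of Le Cam [18]. Let $Q$ and $Q'$ be mixtures of the $P_\rho$ over states within $1/N$ of $\theta$ and of $\theta'$, respectively. Then
$$\int\sqrt{QQ'}\le Ce^{-cN|\theta-\theta'|^2}.\tag{A4}$$
This is trivial if $|\theta-\theta'|\le4/N$. Otherwise, let $A=\{|\hat\rho_{\rm LI}-\theta|\ge|\theta-\theta'|/2\}$. Cauchy–Schwarz bounds the integral by $\sqrt{Q(A)}+\sqrt{Q'(A^c)}$, and (A3) applies to both terms with $s=|\theta-\theta'|/4$.

**Upper bound in (2).** Let $\Pi$ be the Hilbert–Schmidt projection onto $\mathcal S$, and put
$$\hat\rho_{\rm H}=(1-N^{-1/2})\,\Pi(\hat\rho_{\rm LI})+N^{-1/2}\,I/d .$$
Then $|\hat\rho_{\rm H}-\rho|\le|\hat\rho_{\rm LI}-\rho|+N^{-1/2}$ and $\lambda_{\min}(\hat\rho_{\rm H})\ge1/(d\sqrt N)$. By (A1) and (A3), the risk is at most $C/\sqrt N$ everywhere.

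If $\rho\in\mathcal S_a$, then $\lambda_{\min}(\hat\rho_{\rm H})\ge a/2$ except with probability $Ce^{-cN}$. Therefore
$$r_{\hat\rho_{\rm H}}\le C/N\quad\text{on }\mathcal S_a.\tag{A5}$$

**Lower bound in (2).** For a rank-one projector $\psi$ and $0<s\le1/(2d)$, set
$$\rho_0=\frac{I-\psi}{d-1},\qquad\rho_1=(1-s)\rho_0+s\psi.$$
With $y=1-\operatorname{Tr}\psi E_i(z)$, we have $p^i_{\rho_1}\ge s+y/(2d)$ and $|p^i_{\rho_1}-p^i_{\rho_0}|\le s$. Bounding each classical relative entropy by the $\chi^2$ divergence gives
$$D(P_{\rho_0}\|P_{\rho_1})\le s^2\sum_i\int\frac{d\mu_i}{s+y/(2d)}.$$

Average over Haar-random $\psi$. The integrand is convex in $E_i(z)$, so its average is largest for rank-one $E_i(z)$. In that case $y$ has density $(d-1)y^{d-2}$ on $[0,1]$. Thus some $\psi$ makes the divergence at most $CNs^2$ if $d\ge3$, and at most $CNs^2\log(1/s)$ if $d=2$. For a fixed finite set of effects, any $\psi$ outside that set has $y\ge c$, which again gives $CNs^2$.

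Take $s=c/\sqrt N$ or $s=c/\sqrt{N\log N}$ accordingly, so that the divergence is at most $1/2$. Pinsker's inequality gives $\int\min(P_{\rho_0},P_{\rho_1})\ge1/2$.

For any state $\sigma$, put $w=\operatorname{Tr}\psi\sigma$. Measuring $\{\psi,I-\psi\}$ and comparing relative entropy with Hellinger distance gives
$$D(\rho_0\|\sigma)+D(\rho_1\|\sigma)\ge w+(\sqrt s-\sqrt w)^2\ge s/2 .$$
The risks at $\rho_0$ and $\rho_1$ therefore sum to at least $s/4$, so $R\ge s/8$. This proves (2).

We will often use three consequences of (2):
$$\varepsilon\log N\to0,\qquad N\varepsilon^2/\log N\to\infty,\qquad\log(1/R)\le C\log N.$$

## Appendix B: Least favorable priors

For a prior $\pi$, write
$$m(x)=\int P_\rho(x)\,\pi(d\rho),\qquad\hat\rho_\pi(x)=\frac1{m(x)}\int\rho\,P_\rho(x)\,\pi(d\rho).$$
Since $-\operatorname{Tr}\rho\log\hat\rho$ is linear in $\rho$, every estimator satisfies
$$\int r_{\hat\rho}\,d\pi=B(\pi)+\int m\,D(\hat\rho_\pi\|\hat\rho).\tag{B1}$$
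Here $B(\pi)=\int m\,S(\hat\rho_\pi)-\int S\,d\pi$, where $S$ is the von Neumann entropy. By dominated convergence, $B$ is weakly continuous.

The next lemma is a form of minimax–Bayes duality (compare [4,5]). We include a proof because we need an offset $b$ and the integrability of $\log m$.

**Lemma 1.** *Let $b$ be bounded and lower semicontinuous on $\mathcal S$. Then $B(\pi)-\int b\,d\pi$ attains its maximum $v$. For every maximizer $\pi$:*

- *$m>0$ almost everywhere;*
- *$\log m$ and $\log\lambda_{\min}(\hat\rho_\pi)$ are integrable;*
- *$r_{\hat\rho_\pi}\le b+v$ on $\mathcal S$, with equality $\pi$-almost everywhere.*

*Proof.* The functional is upper semicontinuous on a compact set, so a maximizer exists.

Fix $\rho$, and let $r_s$ be the risk of the posterior mean for $(1-s)\pi+s\delta_\rho$. Maximality gives
$$v\ge(1-s)\int(r_s-b)\,d\pi+s[r_s(\rho)-b(\rho)]\ge(1-s)v+s[r_s(\rho)-b(\rho)].$$
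So $r_s(\rho)\le b(\rho)+v$. Let $s\to0$. Fatou's lemma and lower semicontinuity of $D$ yield
$$\int_{m>0}P_\rho\,D(\rho\|\hat\rho_\pi)\le b(\rho)+v.\tag{B2}$$
Taking $\rho=I/d$ shows that $\log\lambda_{\min}(\hat\rho_\pi)$ is integrable on $\{m>0\}$.

Suppose $m(x)>0$, and let $x'$ be $x$ with $z_i$ replaced by $z$. Since $p^i_\rho(z_i)\le1$,
$$m(x')\ge\int P_\rho(x)p^i_\rho(z)\,\pi(d\rho)\ge m(x)\,\lambda_{\min}(\hat\rho_\pi(x)).$$
Draw $x$ and $y$ independently from $P_{I/d}$, and change $x$ into $y$ one coordinate at a time. Every intermediate data set has law $P_{I/d}$. So, almost surely, $m(x)>0$ implies $m(y)>0$. By independence, $m>0$ almost everywhere.

The same chain bounds $\log m(x)-\log m(y)$ above by an integrable function of $(x,y)$. Since $m\le1$, Fubini's theorem shows that $\log m$ is integrable.

Finally, (B2) is now the claimed risk bound. Its $\pi$-average is an equality, so equality holds $\pi$-almost everywhere. ∎

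With $b=0$, Lemma 1 gives $v=R$ and shows that $\hat\rho_\pi$ is minimax. Equation (B1) then gives
$$\int m\,D(\hat\rho_\pi\|\hat\rho)\le\sup_\rho r_{\hat\rho}(\rho)-R\tag{B3}$$
for every estimator $\hat\rho$. In particular, the minimax estimator is unique up to null sets.

**Cells.** Partition $\mathcal S$ into at most $CN^\nu$ Borel cells of diameter at most $1/N$. Given a prior $\pi$, choose one point of $\operatorname{supp}\pi$ in each cell of positive mass, and call the set of these points $\Theta$.

For $\theta\in\Theta$, let $\pi_\theta$ be the mass of its cell and $m_\theta$ the cell's contribution to $m$. For $\theta\in\mathcal S_a$, each single-copy likelihood varies over the cell by a factor within $1\pm1/(aN)$. Hence
$$C^{-1}\pi_\theta P_\theta\le m_\theta\le C\pi_\theta P_\theta.\tag{B4}$$

The next lemma makes precise the statement that an interior support point has a distant rival.

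**Lemma 2.** *Let $\theta\in\Theta\cap\mathcal S_a$, and suppose $r_{\hat\rho_\pi}\ge R$ at $\pi$-almost every point of its cell. With $c_0=\sqrt a/4$,*
$$\frac R2\,\pi_\theta\le\sum_{\theta'\in\Theta:\ |\theta'-\theta|>c_0\varepsilon}\ \int m_\theta\log\Big(1+\frac{m_{\theta'}}{m_\theta}\Big).\tag{B5}$$

*Proof.* Call the cells in the sum far, and the others near. Let $\sigma(x)$ be the posterior mean conditioned on the near cells.

For $\rho$ in the cell of $\theta$, we have $|\sigma-\rho|\le c_0\varepsilon+2/N\le2c_0\varepsilon$ and $\lambda_{\min}(\sigma)\ge a/2$. So $D(\rho\|\sigma)\le R/2$ by (A1).

We also have $\hat\rho_\pi\ge(m_{\rm near}/m)\sigma$ and $m_{\rm near}\ge m_\theta$. By (A2) and subadditivity of $y\mapsto\log(1+y)$,
$$D(\rho\|\hat\rho_\pi)\le\frac R2+\sum_{\theta'\ \rm far}\log\Big(1+\frac{m_{\theta'}}{m_\theta}\Big).$$
Integrate against $P_\rho(x)\pi(d\rho)$, over all data and over the cell of $\theta$. ∎

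We will combine (B5) with the elementary bound
$$\log(1+y)\le y^s/s\qquad(y\ge0,\ 0<s\le1).\tag{B6}$$

## Appendix C: The weight of the interior

We first prove the upper bound, in a form that Appendix E also needs.

**Lemma 3.** *Let $U\subset\mathcal S_a$, and suppose $r_{\hat\rho_\pi}\ge R$ at $\pi$-almost every point of $U$. Put $g(\rho)=\operatorname{dist}(\rho,\mathcal S\setminus U)$. Then, for each fixed $s>0$,*
$$\pi\{g\ge s\}\le e^{-cN\varepsilon}.$$

*Proof.* If $g(\theta)>1/N$, the cell of $\theta$ lies in $U$. Combine (B5), the square-root case of (B6), and (A4). This gives, for some constant $c_1>0$,
$$\sqrt{\pi_\theta}\le\frac CR\sum_{|\theta'-\theta|>c_0\varepsilon}\sqrt{\pi_{\theta'}}\;e^{-c_1N|\theta'-\theta|^2}.\tag{C1}$$

Set $\alpha=c_0c_1/2$, and let $\theta$ maximize $\sqrt{\pi_\theta}\,e^{\alpha N\varepsilon g(\theta)}$ over $\Theta$. Since $g$ is 1-Lipschitz,
$$\sqrt{\pi_{\theta'}}\le\sqrt{\pi_\theta}\,e^{\alpha N\varepsilon|\theta'-\theta|}\quad\text{for all }\theta'\in\Theta.$$
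If $g(\theta)>1/N$, then (C1) implies
$$1\le CR^{-1}N^\nu e^{-c_1c_0^2N\varepsilon^2/2},$$
which is false for large $N$.

So $g(\theta)\le1/N$, and the maximum is at most $e^{\alpha\varepsilon}\le2$. Every cell therefore has $\pi_{\theta'}\le4e^{-2\alpha N\varepsilon g(\theta')}$. Sum over the cells that meet $\{g\ge s\}$. ∎

For the lower bound, let $\pi$ be least favorable, and define
$$\Phi(\rho)=\int P_\rho\log(P_\rho/m)\ \ge0.$$
By Lemma 1, $\int P_\rho\log m$ is a polynomial in $\rho$ with finite coefficients. So $\Phi$ is continuous on $\mathcal S$ and smooth at full-rank states.

**Lemma 4.** *There is a state $\sigma_N$ such that*
$$\Phi\big((1-t)\sigma_N+t\rho_1\big)\le6N\varepsilon\sqrt t+CN\varepsilon^2\log N\tag{C2}$$
*for all full-rank $\rho_1$ and all $0\le t\le1/2$. On $\mathcal S_a$, the function $\Phi$ is $CN\varepsilon$-Lipschitz and at most $CN\varepsilon$.*

*Proof.* Take any state $\rho_0$ and a full-rank $\rho_1$. Let $\rho_t=(1-t)\rho_0+t\rho_1$, and abbreviate $p^i_t=p^i_{\rho_t}$.

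For each $i$, draw $x\sim P_{\rho_t}$ and, independently, $z\sim p^i_1$. Let $x'$ be $x$ with $z_i$ replaced by $z$. Differentiating, and using $(1-t)(p^i_1-p^i_0)=p^i_1-p^i_t$, gives for $0<t<1$
$$(1-t)\frac{d}{dt}\Phi(\rho_t)=\sum_i\mathbb E\log\frac{p^i_t(z)\,m(x)}{p^i_t(z_i)\,m(x')}.$$
Because $\hat\rho_*$ is the posterior mean, we have the exchange identity
$$m(x)\,p^i_{\hat\rho_*(x)}(z)=\int P_\rho(x)\,p^i_\rho(z)\,\pi(d\rho)=m(x')\,p^i_{\hat\rho_*(x')}(z_i).$$
The $i$th logarithm therefore equals
$$\log\frac{p^i_t(z)}{p^i_{\hat\rho_*(x)}(z)}-\log\frac{p^i_t(z_i)}{p^i_{\hat\rho_*(x')}(z_i)}.$$
Both terms are integrable, by Lemma 1. Given $x'$, the discarded outcome $z_i$ still has density $p^i_t$. So the conditional mean of the second logarithm is a relative entropy, which is nonnegative. Hence
$$(1-t)\frac{d}{dt}\Phi(\rho_t)\le\sum_i\mathbb E_{\rho_t}\int p^i_1\,(\ell^i_t)_+\,d\mu_i,\qquad\ell^i_t=\log\frac{p^i_t}{p^i_{\hat\rho_*(x)}}.\tag{C3}$$

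Put $\chi(\ell)=e^{-\ell}-1+\ell\ge0$. For $\ell\ge0$ we have $\chi\ge(1-e^{-\ell})^2/2$, and so $\ell_+\le\chi+\sqrt{2\chi}$ for all real $\ell$. By data processing,
$$\mathbb E_{\rho_t}\int p^i_t\,\chi(\ell^i_t)\,d\mu_i=\mathbb E_{\rho_t}D(p^i_t\|p^i_{\hat\rho_*})\le R .$$
Since $p^i_1\le p^i_t/t$, Jensen's inequality bounds each summand in (C3) by
$$R/t+\sqrt{2R/t}.\tag{C4}$$

For $t\le1/N$ we need a different bound. There $\rho_t\le(1-1/N)^{-1}\rho_{1/N}$, so $p^i_t\le2p^i_{1/N}$ and $P_{\rho_t}\le4P_{\rho_{1/N}}$. Using (C4) at $t=1/N$, each summand is at most
$$\log2+4\big(NR+\sqrt{2NR}\big)\le CNR.$$
Integrating these two bounds gives, for $t\le1/2$,
$$\Phi(\rho_t)\le\Phi(\rho_0)+6N\varepsilon\sqrt t+CNR\log N.\tag{C5}$$

It remains to choose the starting point. Take a $1/(dN)$-net of $\mathcal S$ with at most $CN^\nu$ points $\tau$. Let $Q$ be the uniform mixture of the data distributions of the states $(1-1/N)\tau+I/(dN)$. For every $\rho$, one of these states dominates $(1-1/N)\rho$, so $P_\rho\le CN^\nu Q$. Consequently,
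$$\int\Phi\,d\pi\le\int D(P_\rho\|Q)\,\pi(d\rho)\le C\log N.$$
Choose $\sigma_N$ with $\Phi(\sigma_N)\le C\log N$. Then (C5) gives (C2).

Finally, let $\rho\in\mathcal S_a$ and let $H$ be traceless Hermitian with $|H|=1$. Apply (C3) and (C4) with $\rho_0=\rho-aH/2$, $\rho_1=\rho+aH/2$ and $t=1/2$. This bounds every directional derivative of $\Phi$ at $\rho$ by $CN\varepsilon$. The Lipschitz claim follows because $\mathcal S_a$ is convex. Combining it with (C2) at $t=1/2$ and $\rho_1=I/d$ gives $\Phi\le CN\varepsilon$ on $\mathcal S_a$. ∎

**Lemma 5.** *For every $\rho\in\mathcal S_a$ there is $\theta\in\Theta$ with $|\theta-\rho|\le C\varepsilon$ and $\pi_\theta\ge e^{-CN\varepsilon}$.*

*Proof.* Jensen's inequality and (A4) give
$$e^{-\Phi(\rho)/2}\le\int\sqrt{P_\rho m}\le C\sum_{\theta\in\Theta}\sqrt{\pi_\theta}\,e^{-cN|\theta-\rho|^2}.$$
The largest term therefore satisfies
$$\log(1/\pi_\theta)+cN|\theta-\rho|^2\le\Phi(\rho)+C\log N\le CN\varepsilon.\tag{C6}$$
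This proves the bound on $\pi_\theta$. It also gives $|\theta-\rho|^2\le C\varepsilon$, so $\theta\in\mathcal S_{a/2}$.

By (B4), $\Phi(\theta)\le\log(1/\pi_\theta)+C$. Substituting this in (C6) and using the Lipschitz bound yields
$$cN|\theta-\rho|^2\le CN\varepsilon|\theta-\rho|+C\log N.$$
Thus $|\theta-\rho|\le C\varepsilon$. ∎

**Proof of Theorem 2.** The upper bound is Lemma 3 with $U=\mathcal S_{a/2}$, since then $g\ge a/2$ on $\mathcal S_a$. The lower bound is Lemma 5. Balls of radius $C\varepsilon$ about the support points cover $\mathcal S_a$, so there are at least $c\varepsilon^{-\nu}$ support points. ∎

## Appendix D: The minimax estimator at a typical state

Let $\pi$ be least favorable, and put
$$\omega=\sqrt{(\log N)/N},\qquad\Theta'=\Theta\cap\mathcal S_{a/4}.$$
By (2), $\omega/\varepsilon\le N^{-2/9}$ for large $N$.

For $\theta\in\mathcal S_{a/4}$, define
$$\Lambda_\theta(\rho)=\frac1N\sum_i\int p^i_\rho\log p^i_\theta\,d\mu_i .$$
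This is an affine function on the space of all trace-one Hermitian matrices $\rho$. Its gradient $G(\theta)$ satisfies
$$|G(\theta)|\le C,\qquad\kappa|\theta-\theta'|\le|G(\theta)-G(\theta')|\le C|\theta-\theta'|.\tag{D1}$$
The upper bounds hold because $a/4\le p^i_\theta\le1$, which gives $|\log p^i_\theta-\log p^i_{\theta'}|\le4|\theta-\theta'|/a$. For the lower bound, take the inner product with $\theta-\theta'$. Then use (1) and the inequality $(p-q)(\log p-\log q)\ge(p-q)^2$ for $p,q\in(0,1]$.

For $\theta\in\Theta'$, put
$$f_\theta=\Lambda_\theta+\frac1N\log\pi_\theta,\qquad\varphi=\max_{\theta\in\Theta'}f_\theta .$$
Let $T(\rho)$ be a maximizing $\theta$, with ties broken in a fixed order. It is the cell in $\Theta'$ with the largest expected log posterior weight, up to the bounded error in (B4). The function $\varphi$ is convex and $C$-Lipschitz.

For $\rho\in\mathcal S_a$, compare $T(\rho)$ with the point given by Lemma 5. Since $\Lambda_\theta(\rho)\le\Lambda_\rho(\rho)$ for every $\theta$, we obtain
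$$\varphi(\rho)\ge\Lambda_\rho(\rho)-C\varepsilon,\qquad\pi_{T(\rho)}\ge e^{-CN\varepsilon}.\tag{D2}$$

**Step 1: at most states, $T(\rho)$ wins by a margin.** For $h>0$, define
$$\beta_h(\rho)=\max_{|H|\le h}\big[\varphi(\rho+H)-f_{T(\rho)}(\rho+H)\big],$$
where $H$ is traceless. Taking $H$ parallel to $G(\theta')-G(T(\rho))$ and using (D1) gives
$$f_{\theta'}(\rho)-f_{T(\rho)}(\rho)\le\beta_h(\rho)-\kappa h\,|\theta'-T(\rho)|\qquad(\theta'\in\Theta').\tag{D3}$$
We claim that
$$\int_{\mathcal S}\beta_h(\rho)\,d\rho\le Ch^2.\tag{D4}$$

The expression maximized in $\beta_h$ is convex and nonnegative in $H$. The ball $|H|\le h$ lies in the convex hull of the points $\pm ke_j$, where $k=h\sqrt\nu$ and the $e_j$ are an orthonormal basis of the traceless Hermitian matrices. Therefore
$$\beta_h(\rho)\le\sum_{j=1}^\nu\big[\varphi(\rho+ke_j)+\varphi(\rho-ke_j)-2\varphi(\rho)\big].$$
Along a segment parallel to $e_j$, the integral of the $j$th term telescopes to two integrals of first differences, over intervals of length $k$. It is thus at most $2k^2\operatorname{Lip}(\varphi)$. Fubini's theorem gives (D4).

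**Step 2: the estimator follows $T$.** Fix $\rho\in\mathcal S_a$ and put $\theta=T(\rho)$. By Hoeffding's inequality and a union bound over $\Theta'\cup\{\rho\}$, with probability at least $1-1/(2N)$,
$$\frac1N\log\frac{P_{\theta'}(x)}{P_\theta(x)}\le\Lambda_{\theta'}(\rho)-\Lambda_\theta(\rho)+C_1\omega|\theta'-\theta|\tag{D5}$$
for all $\theta'$ in that set. Choose $h_0=(C_1+1)\omega/\kappa$. Equations (B4), (D3) and (D5) give
$$\frac{m_{\theta'}(x)}{m_\theta(x)}\le C\exp\big(N[\beta_{h_0}(\rho)-\omega|\theta'-\theta|]\big)\qquad(\theta'\in\Theta').$$
Recall that $N\omega^2=\log N$. The cells of $\Theta'$ farther than $\beta_{h_0}(\rho)/\omega+(\nu+2)\omega$ from $\theta$ therefore have total posterior mass at most $CN^{-2}$.

Points of $\Theta\setminus\Theta'$ are at distance at least $3a/4$ from $\rho$. By (A4) and Markov's inequality, their total contribution to $m(x)$ is at most $e^{-cN}P_\rho(x)$, except with probability $e^{-cN}$. On the other hand, (D5) with $\theta'=\rho$, together with (B4) and (D2), gives $m_\theta(x)\ge e^{-CN\varepsilon}P_\rho(x)$. So these cells have exponentially small posterior mass.

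It follows that, with probability at least $1-1/N$,
$$|\hat\rho_*-T(\rho)|\le\zeta(\rho),\qquad\zeta(\rho):=\beta_{h_0}(\rho)/\omega+(\nu+3)\omega.\tag{D6}$$
By (D4), $\int_{\mathcal S}\zeta\le C\omega$.

**Step 3: $T(\rho)$ is rarely close to $\rho$.** We show that, for $\omega\le u\le a/2$,
$$\operatorname{vol}\{\rho\in\mathcal S_a:|T(\rho)-\rho|\le u\}\le Cu/\varepsilon.\tag{D7}$$
Let $\rho$ lie in this set, and put $\theta=T(\rho)$. Then $\theta\in\mathcal S_{a/2}$, and Lemma 2 applies to it.

By (A4) and (B6), the terms of (B5) with $\theta'\notin\Theta'$ sum to at most $CN^\nu\sqrt{\pi_\theta}\,e^{-cN}$. By (D2), this is less than $R\pi_\theta/4$. So some $\theta'\in\Theta'$, at a distance $\Delta=|\theta'-\theta|\ge c\varepsilon$, satisfies
$$cRN^{-\nu}\pi_\theta\le\int m_\theta\log\Big(1+\frac{m_{\theta'}}{m_\theta}\Big).$$
For any $s\in(0,1]$, equations (B6) and (B4) and Hoeffding's lemma bound the right side by
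$$\frac Cs\,\pi_\theta\Big(\frac{\pi_{\theta'}}{\pi_\theta}\Big)^{s}\,\mathbb E_\theta\Big(\frac{P_{\theta'}}{P_\theta}\Big)^{s}\le\frac Cs\,\pi_\theta\exp\big(sN[f_{\theta'}(\theta)-f_\theta(\theta)]+Cs^2N\Delta^2\big).$$
Take $s=\omega/\Delta$, which is at most 1. Taking logarithms gives
$$f_{\theta'}(\theta)-f_\theta(\theta)\ge-C\omega\Delta .$$
Thus the rival $\theta'$ nearly ties with $\theta$ even when the true state is $\theta$.

By (D1), moving the argument from $\theta$ to $\rho$ changes this difference by at most $Cu\Delta$. Since $u\ge\omega$,
$$f_{\theta'}(\rho)-f_\theta(\rho)\ge-C_2u\Delta .$$
Now apply (D3) with $h=2C_2u/\kappa$. It gives
$$\beta_h(\rho)\ge C_2u\Delta\ge cu\varepsilon.$$
By (D4) and Markov's inequality, this happens on a set of volume at most $Cu^2/(u\varepsilon)$. This proves (D7).

**Proof of Theorem 1.** Discard the states with $|T(\rho)-\rho|\le2\eta\varepsilon$ and the states with $\zeta(\rho)>\omega/\eta$. By (D7) and Markov's inequality, they have volume at most $C\eta$.

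At the remaining states, (D6) gives the stated concentration. Since $\eta^2\ge N^{-2/9}\ge\omega/\varepsilon$, we have $\omega/\eta\le\eta\varepsilon$. Hence $|\hat\rho_*-\rho|\ge\eta\varepsilon$ with probability at least $1-1/N$. The lower bound on the risk follows from (A1).

Equation (A1) also gives $\mathbb E_\rho|\hat\rho_*-\rho|^2\le\varepsilon^2$, so $|\hat\rho_*-\rho|\le2\varepsilon$ with probability at least $3/4$. This event meets the event (D6), which yields $|T(\rho)-\rho|\le3\varepsilon$. ∎

## Appendix E: Nearly minimax estimators

**Proof of Theorem 3(i).** Define
$$b=r_{\hat\rho_0}\ \text{ on }\mathcal S_a,\qquad b=R\ \text{ elsewhere}.$$
Risk functions are lower semicontinuous, by Fatou's lemma. Since $\mathcal S_a$ is closed and $r_{\hat\rho_0}\le R$ there, $b$ is bounded and lower semicontinuous.

Let $\pi$ and $v$ be given by Lemma 1. Its posterior mean has risk at most $b+v$, so it suffices to prove $v\le e^{-cN\varepsilon}$. We may assume $v>0$.

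The risk of $\hat\rho_\pi$ equals $R+v$ at $\pi$-almost every point of $U=\{a/4\le\lambda_{\min}<a\}$. Lemma 3 therefore gives
$$\pi(Z)\le e^{-cN\varepsilon},\qquad Z=\{a/3\le\lambda_{\min}\le2a/3\}.\tag{E1}$$
So a nearly empty shell separates the prior into two parts.

Call a cell inner if its point $\theta$ has $\lambda_{\min}(\theta)\ge a/2$, and outer otherwise. Split $\pi=\pi_{\rm in}+\pi_{\rm out}$ and $m=m_{\rm in}+m_{\rm out}$ accordingly, and extend $B$ homogeneously to finite measures.

We have $\hat\rho_\pi\ge(m_{\rm in}/m)\hat\rho_{\pi_{\rm in}}$, and likewise for the outer part. Equations (A2) and (B6) give
$$B(\pi)\le B(\pi_{\rm in})+B(\pi_{\rm out})+4\int\sqrt{m_{\rm in}m_{\rm out}}.$$
The inner cells lie in $\mathcal S_{a/4}$, where $r_{\hat\rho_0}\le b$. Thus $B(\pi_{\rm in})\le\int b\,d\pi_{\rm in}$. The outer cells avoid $\mathcal S_a$, so $r_{\hat\rho_*}\le R=b$ on them. Thus $B(\pi_{\rm out})\le\int b\,d\pi_{\rm out}$. By (A4),
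$$v\le C\sum_{\theta\ \rm inner}\ \sum_{\theta'\ \rm outer}\sqrt{\pi_\theta\pi_{\theta'}}\;e^{-cN|\theta-\theta'|^2}.$$
In each term, either $|\theta-\theta'|\ge a/10$ or both cells lie in $Z$. The term is at most $e^{-cN}$ in the first case, and at most $e^{-cN\varepsilon}$ in the second, by (E1). There are at most $CN^{2\nu}$ terms, so $v\le e^{-cN\varepsilon}$. ∎

**Proof of Theorem 3(ii).** Let $\pi$ be least favorable, and suppose $\hat\rho$ has worst-case risk at most $R+e^{-\gamma N\varepsilon}$. Put
$$A=\{x:|\hat\rho(x)-\hat\rho_*(x)|>1/N\}.$$
By (B3) and (A1), $\int_Am\le N^2e^{-\gamma N\varepsilon}$. Data processing for the indicator of $A$ then gives
$$P_\rho(A)\le\frac{\Phi(\rho)+\log2}{\gamma N\varepsilon-2\log N}.\tag{E2}$$

Fix $t\in(0,1/2]$ with $6\sqrt t\le\gamma/4$, and consider
$$W_N=(1-t)\sigma_N+t\,\mathcal S_{1/(2d)}.$$
This set lies in $\mathcal S_{t/(2d)}$, and its volume $2V>0$ does not depend on $N$. By (C2) and (E2), $P_\rho(A)\le1/3$ on $W_N$ for large $N$.

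Apply Theorem 1 with $a=t/(2d)$, and with a fixed $\eta$ so small that the exceptional set has volume at most $V$. At every other state of $W_N$,
$$|\hat\rho-\rho|\ge\eta\varepsilon-1/N\ge\eta\varepsilon/2$$
with probability at least $1/2$. By (A1), the risk there is at least $\eta^2R/8$.

For the last claim, given $V<1$, choose $a$ with $\operatorname{vol}(\mathcal S_a)>V$. By Lemma 4, $\Phi\le CN\varepsilon$ on $\mathcal S_a$. If $\gamma\ge4C$, the same argument applies with $\mathcal S_a$ in place of $W_N$ and with $\eta$ small enough. ∎

**Proof of Theorem 3(iii).** Suppose first that $L_N=o(N\varepsilon)$. By (A5) and (2), part (i) applies to $\hat\rho_0=\hat\rho_{\rm H}$ with $a=1/j$, for each integer $j>d$. Choose increasing thresholds $N_j$ such that, for $N\ge N_j$, part (i) holds with an excess of at most $\min(e^{-L_N},1/N)$. For $N_j\le N<N_{j+1}$, use the estimator obtained with $a=1/j$.

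Its worst-case risk is at most $R_N+e^{-L_N}$. Any full-rank $\rho$ lies in $\mathcal S_{1/j}$ for all large $j$. Its risk is therefore eventually at most $r_{\hat\rho_{\rm H}}(\rho)+1/N=O(1/N)$.

Conversely, suppose $L_N\ge\gamma N\varepsilon$ for some $\gamma>0$ and infinitely many $N$. Take any estimators that obey the worst-case bound. By (ii), for each large such $N$, their risk is at least $cR_N$ on a set of full-rank states of volume at least $V$. The states that belong to infinitely many of these sets also have volume at least $V$. Since $NR_N\to\infty$, the risk is not $O(1/N)$ at any of them. ∎
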